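# A Greedy Proof of the EL Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Epstein–Levin (EL) Theorem. It states that every nonempty finite set $D$ of strings has a member of prefix complexity at most $-\log\mathbf m(D)+\mathbf I(D;\mathcal H)$, up to a term logarithmic in this bound. The proof is one greedy enumeration followed by an exchange of two sums. It uses no stochasticity, no left-total machines or bits of $\Omega$, and no probabilistic method. The same greedy rule, with multiplicative weights, proves the form of the theorem for $(\alpha,\beta)$-stochastic sets and lower-semicomputable semimeasures.

## 1 Introduction

A search problem can be identified with its set $D$ of solutions. Its difficulty can be measured by the complexity $\mathbf K(x)$ of the simplest solution, or by the total algorithmic probability $\mathbf m(D)$ of all solutions. Epstein and Levin [EL11, Lev16] showed that the two measures agree unless $D$ carries much information about the halting sequence $\mathcal H$. This information is $\mathbf I(D;\mathcal H)=\mathbf K(D)-\mathbf K(D|\mathcal H)$.

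**Theorem. (EL)** *For every nonempty finite set $D$ of strings,*
$$\min_{x\in D}\mathbf K(x)<^{\log}-\log\mathbf m(D)+\mathbf I(D;\mathcal H).$$

This is Corollary 1 of Epstein's paper [Eps22], where it is reproved and used to turn probabilistic existence proofs into complexity bounds.

The earlier proofs known to us have two parts. One part shows that an object with little information about $\mathcal H$ is stochastic, that is, typical for a simple measure. It uses a left-total machine [Lev16, Eps19] or the digits of Chaitin's $\Omega$ [Eps22]. The other part shows that stochastic sets have simple members. It builds a hitting set by the probabilistic method, and has to cope with $\mathbf m$ being only lower semicomputable. For this, [Lev16, Eps22] cut $\mathbf m$ into blocks and build a sequence of tests by averaging. The proof in [MSV12] uses a randomized strategy and the determinacy of a finite game. The proof in [Eps19] conditions on a computable approximation of $\mathbf m$ and later removes the condition.

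Section 3 needs neither part. We give each finite set $X$ the weight $2^{-\mathbf K(X)}$, and select a string whenever the sets it would hit for the first time weigh more than $2^{-n}$. Fewer than $2^n$ strings are selected, so they are all simple. Double counting shows that $\mathcal H$ compresses every set of large probability that is never hit. The rule never consults the probabilities $\mathbf m(X)$, so their approximation is not an issue. For the same reason, $\mathbf m$ can be replaced by any semimeasure that is lower semicomputable with oracle $\mathcal H$.

The plan of enumerating a short list and compressing the sets that avoid it is due to Epstein and Levin. The selection rule is a threshold form of the classical greedy covering algorithm [Lov75]. Greedy covering also appears in the theorem of Vereshchagin and Vitányi [VV10] from which the EL Theorem grew; see [VS17]. What we add is to run the rule directly on the weights $2^{-\mathbf K(X)}$ and to read the theorem off its stopping condition.

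### 1.1 Stochastic Sets

The second part of the earlier proofs is of independent interest, and is also called the Epstein–Levin theorem. Section 4 proves it with the same selection rule.

**Theorem. (Stochastic EL)** *Fix a lower-semicomputable semimeasure $P$. Let $D$ be an $(\alpha,\beta)$-stochastic finite set with $\beta\ge1$ and $P(D)>0$, and let $s=\lceil-\log P(D)\rceil$. Then*
$$\min_{x\in D}\mathbf K(x)<^+s+\alpha+2\log\beta+\mathbf K(s)+\log\mathbf K(s).$$

This implies Theorem 1 of [Eps22], whose last term is $2\log\mathbf K(s)$. The coefficient 1 already appears, for $P=\mathbf m$, in [Lev16, MSV12]. The exponentially growing weights in our proof come from [Lev16, Eps22], and a similar potential is used for online set cover [AAABN09]. The threshold replaces the blocks, the averaging argument and the truncation of the tests.

Sections 3 and 4 are independent of each other. We do not treat the results of [Eps22] on channels and on time-bounded complexity.

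## 2 Conventions

Logarithms are binary. $\mathbf K(x|y)$ is prefix complexity, and $\mathcal H$ in a condition is an oracle for the halting problem. Integers, tuples and finite sets of strings are identified with strings by fixed computable encodings. The letters $D$ and $X$ denote finite sets of strings. We say $X$ *misses* $S$ if $X\cap S=\emptyset$.

A *semimeasure* is a nonnegative function with sum at most 1, and $\mathbf m$ is the universal lower-semicomputable semimeasure on strings. For a semimeasure $P$ on strings, $P(X)=\sum_{x\in X}P(x)$. The functions $\nu_n$, $Q$ and $w$ below are instead defined on finite sets, each set being a single point.

We write $g<^+f$ for $g<f+O(1)$, and $g<^{\log}f$ for $g<f+O(\log(|f|+2))$. Hidden constants depend only on the universal machine and on the fixed semimeasure $P$.

We use only the following textbook facts [SUV17].

1. **Coding theorem.** If $\nu_y$ is a semimeasure that is lower semicomputable uniformly in $y$, then $\mathbf K(z|y)<^+-\log\nu_y(z)$. The same holds relative to an oracle.
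2. **Indexing.** Suppose $y$ determines a number $n$ and an enumeration of at most $2^n$ strings, by a fixed algorithm. Then each enumerated string $x$ has $\mathbf K(x)<^+n+\mathbf K(y)$: append its $n$-bit position to a shortest program for $y$.
3. **Basic inequalities.** We have $\mathbf K(z)<^+\mathbf K(y)+\mathbf K(z|y)$, also under an extra condition or oracle. A shortest program for $y$ yields both $y$ and $\mathbf K(y)$. Integers satisfy $\mathbf K(j)=O(\log(|j|+2))$, so $\mathbf K(j)<^+j$ for $j\ge0$.

## 3 A Direct Proof of the EL Theorem

In this section we prove the EL Theorem with an explicit error term and for a wider class of semimeasures.

**Theorem 1.** *Fix a semimeasure $P$ on strings that is lower semicomputable with oracle $\mathcal H$. Let $D$ be a finite set with $P(D)>0$, and let $a=\lceil-\log P(D)\rceil+\mathbf I(D;\mathcal H)$. Then*
$$\min_{x\in D}\mathbf K(x)<^+a+2\mathbf K(a).$$

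The simple member of $D$ will come from the following list.

**Lemma 1.** *Given an integer $n\ge0$, one can enumerate a set $S_n$ of fewer than $2^n$ strings such that, for every string $x$,*
$$\sum_{X\ni x,\;X\cap S_n=\emptyset}2^{-\mathbf K(X)}\le2^{-n}.\tag{1}$$

**Proof.** Give each $X$ the weight $2^{-\mathbf K(X)}$. These weights are lower semicomputable and sum to at most 1. Start with $S=\emptyset$. Search for a string $x$ such that the sets containing $x$ and missing $S$ have total weight greater than $2^{-n}$. This condition is semidecidable, so dovetailing finds such an $x$ if one exists. Add it to $S$ and repeat.

Each addition hits sets of total weight greater than $2^{-n}$ for the first time, so there are fewer than $2^n$ additions. Let $S_n$ be the final value of $S$. The search with $S=S_n$ never succeeds, which is (1). $\square$

**Proof of Theorem 1.** Let $\nu_n(X)=2^{\,n-\mathbf K(X)}P(X)$ if $X$ misses $S_n$, and $\nu_n(X)=0$ otherwise. Expanding $P(X)$ and applying (1) gives
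$$\sum_X\nu_n(X)=2^n\sum_xP(x)\sum_{X\ni x,\;X\cap S_n=\emptyset}2^{-\mathbf K(X)}\le\sum_xP(x)\le1.$$
The oracle $\mathcal H$ decides membership in $S_n$. So $\nu_n$ is a semimeasure that is lower semicomputable with $\mathcal H$, uniformly in $n$. If $D$ misses $S_n$, the coding theorem gives
$$\mathbf K(D|\mathcal H)<^+\mathbf K(n)-\log\nu_n(D)=\mathbf K(n)-n+\mathbf K(D)-\log P(D),$$
and therefore
$$n-\mathbf K(n)<^+a.\tag{2}$$

Now take $n=a+\mathbf K(a)+c$ for an integer constant $c$. Since $a\ge-O(1)$, we have $n\ge0$ when $c$ is large. The number $n$ is computable from $c$ and a shortest program for $a$, so $\mathbf K(n)<^+\mathbf K(a)+\mathbf K(c)$. Thus (2) would imply $c-\mathbf K(c)<O(1)$, with a bound independent of $c$ and $D$. Fix $c$ so large that this is false. Then $D$ contains some $x\in S_n$, and by indexing
$$\mathbf K(x)<^+n+\mathbf K(n)<^+a+2\mathbf K(a).\qquad\square$$

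Taking $P=\mathbf m$ and using $\mathbf K(a)=O(\log(|a|+2))$ gives the EL Theorem.

**Corollary 1 (Epstein, Levin).** *Every nonempty finite set $D$ has a member $x$ with $\mathbf K(x)<^{\log}-\log\mathbf m(D)+\mathbf I(D;\mathcal H)$.*

**Remark 1.** Consider the sets of probability at least $2^{-s}$ and a list of $2^{s+j}$ strings. The earlier proofs make the weight of the missed sets doubly exponentially small in $j$. Lemma 1 only makes it at most $2^{-j}$. This suffices, because the theorem trades $j$ extra bits of complexity for just $j$ bits of information about $\mathcal H$. A related slack is noted in [Eps19], where the results are said to survive if deficiency is charged linearly instead of logarithmically.

**Remark 2.** Theorem 1 also applies to $P(x)=2^{-\mathbf K(x|\mathcal H)}$, which dominates $\mathbf m$ up to a constant factor. For $D=\{x\}$ this gives $a=\mathbf K(x)$, whereas the bound in Corollary 1 is about $\mathbf K(x)+\mathbf I(x;\mathcal H)$.

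## 4 The EL Theorem for Stochastic Sets

In this section the weights start from a simple measure $Q$ and grow as $P$ is enumerated. We call a probability measure $Q$ on finite sets *elementary* when its support is finite and its values are rational. The deficiency of $D$ is $\mathbf d(D|Q,y)=-\log Q(D)-\mathbf K(D|Q,y)$. It is infinite if $Q(D)=0$, and we omit $y$ when it is empty.

**Definition 1 (Stochasticity).** A finite set $D$ is *$(\alpha,\beta)$-stochastic* when $\mathbf K(Q)\le\alpha$ and $\mathbf d(D|Q)\le\beta$ for some elementary $Q$. As the bounds involve $\log\beta$, we take $\beta\ge1$.

**Theorem 2 (Epstein, Levin).** *Fix a lower-semicomputable semimeasure $P$. Let $D$ be $(\alpha,\beta)$-stochastic with $\beta\ge1$ and $P(D)>0$, and let $s=\lceil-\log P(D)\rceil$. Then some $x\in D$ has*
$$\mathbf K(x)<^+s+\alpha+2\log\beta+\mathbf K(s)+\log\mathbf K(s).$$

We deduce this from a version in which the deficiency is conditioned on $s$.

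**Lemma 2.** *Fix a lower-semicomputable semimeasure $P$. Let $Q$ be elementary and let $s,b\ge0$ be integers. If $P(D)\ge2^{-s}$ and $\mathbf d(D|Q,s)\le2^b$, then some $x\in D$ has*
$$\mathbf K(x)<^+s+b+\mathbf K(Q,s,b).$$

Since $\mathbf K(Q,s,b)<^+\mathbf K(s)+\mathbf K(Q|s)+\mathbf K(b)$, the choice $b=\lceil\log\beta\rceil$ also recovers Lemma 2 of [Eps22]. The construction behind it is the following.

**Lemma 3.** *Fix a lower-semicomputable semimeasure $P$. Given an elementary $Q$ and an integer $n\ge0$, one can enumerate a set $S$ of fewer than $2^{n+1}$ strings and lower semicompute a function $w\ge0$ with $\sum_Xw(X)\le2$, such that*
$$w(X)\ge Q(X)\,2^{2^nP(X)}\quad\text{whenever $X$ misses $S$.}$$

**Proof.** List the increments of a computable approximation of $P$ from below, splitting large ones and padding with zeros. This gives a sequence $(x_i,\delta_i)$, computable from $n$, with rational $\delta_i\in[0,2^{-n}]$ and $P(x)=\sum_{i:\,x_i=x}\delta_i$.

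Start with $S=\emptyset$ and $w=Q$. At step $i$, consider the sets in the support of $Q$ that contain $x_i$ and miss $S$.

- If their total weight is greater than $2^{-n}$, add $x_i$ to $S$.
- Otherwise, multiply each of their weights by $1+2^n\delta_i$.

Each step is a finite rational computation and no weight ever decreases, so the limit $w$ is lower semicomputable. Step $i$ raises the total weight by at most $2^n\delta_i\cdot2^{-n}=\delta_i$. Hence $\sum_Xw(X)\le1+\sum_i\delta_i\le2$. Each addition hits sets of total weight greater than $2^{-n}$ for the first time, so there are fewer than $2^{n+1}$ additions.

Suppose $X$ is in the support of $Q$ and misses the final $S$. Then its weight was multiplied at every step with $x_i\in X$. Since $1+u\ge2^u$ for $u\in[0,1]$,
$$w(X)=Q(X)\prod_{i:\,x_i\in X}(1+2^n\delta_i)\ge Q(X)\,2^{2^nP(X)}.$$
For $X$ outside the support, the claim is trivial. $\square$

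**Proof of Lemma 2.** Apply Lemma 3 with $n=s+b+c$, where $c\ge1$ is an integer constant. Then $2^nP(D)\ge2^{b+c}$. If $D$ misses $S$, the coding theorem for $w/2$ gives
$$\mathbf K(D|Q,s)<^+\mathbf K(b+c)+\mathbf K(D|Q,n)<^+b+c-\log Q(D)-2^{b+c}.$$
Hence
$$2^{b+c}<^+\mathbf d(D|Q,s)+b+c\le2^{b+1}+c.$$
It follows that $2^c-2\le2^b(2^c-2)<^+c$, with a hidden constant independent of $c$. Fix $c$ so large that this is false. Then $D$ contains some $x\in S$, and by indexing
$$\mathbf K(x)<^+n+\mathbf K(Q,n)<^+s+b+\mathbf K(Q,s,b).\qquad\square$$

**Proof of Theorem 2.** Let $Q$ witness that $D$ is $(\alpha,\beta)$-stochastic. From $\mathbf K(D|Q)<^+\mathbf K(s)+\mathbf K(D|Q,s)$ we get $\mathbf d(D|Q,s)<^+\beta+\mathbf K(s)$. Put
$$\ell=\lceil\log\beta\rceil,\qquad b=\ell+\lceil\log\mathbf K(s)\rceil+c.$$
Both $\beta$ and $\mathbf K(s)$ are at least 1, so for a large enough integer constant $c$,
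$$\mathbf d(D|Q,s)\le2^c\beta\,\mathbf K(s)\le2^b.$$
The number $b$ is computable from $\ell$ and a shortest program for $s$. Therefore
$$\mathbf K(Q,s,b)<^+\alpha+\mathbf K(s)+\mathbf K(\ell)<^+\alpha+\mathbf K(s)+\log\beta.$$
Substituting this and $b<^+\log\beta+\log\mathbf K(s)$ into Lemma 2 gives the theorem. $\square$
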